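# Nearly Optimal Inverse Reinforcement Learning for Transfer across Random Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) is meant to let an agent pursue an expert's goal in environments where the expert has never been observed. We determine the statistical cost of doing so when source and target environments are drawn independently from one unknown distribution, no transition model is known, and the bounded reward lies in a known $d$-dimensional linear space. No identifiability or coverage condition is imposed. With optimal experts, a generative model, $S$ states, $A$ actions and effective horizon $H$, our algorithm reaches expected loss $\epsilon$ in a new environment using $\widetilde{\mathcal O}(dH/\epsilon)$ source environments and $\widetilde{\mathcal O}(dSAH^3/\epsilon^2)$ samples in expectation. For $A\ge3$, $H\gtrsim\log S$ and $\epsilon\lesssim H$, both bounds are optimal up to logarithmic factors in the worst case over reward spaces. Transfer thus costs $d$ times as much as Reinforcement Learning (RL), which is $\widetilde\Theta(S^2A^2H^3/\epsilon^2)$ for unrestricted rewards. In the same regime, uniform sampling loses a further factor $\widetilde\Omega(H/\epsilon)$. The algorithm calls an RL method as a black box, so it also applies beyond tabular problems, and it tolerates suboptimal experts.

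## 1. Introduction

The main argument for IRL (Ng & Russell, 2000) over Behavioral Cloning (BC) is transfer. A cloned policy is tied to the dynamics in which it was observed, while a reward can be optimized again when the dynamics change.

Ramponi et al. (2021) studied this argument statistically. They bounded the number of samples needed to estimate the rewards compatible with an expert, in view of their use in a second environment. They also asked whether IRL is intrinsically harder than RL. Later work compared the two problems when the goal is to estimate the set of compatible rewards (Metelli et al., 2023; Zhao et al., 2024).

An accurate estimate of that set does not say how to act in a new environment, because its members can disagree there. Ramponi et al. (2021) exclude such disagreement by assumption. As we shall see, their assumption forces a deterministic expert to play the same policy in both environments. Other guarantees need regularized experts together with conditions on the dynamics (Schlaginhaufen & Kamgarpour, 2024), or exactly known dynamics (Amin et al., 2017).

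We adopt the premise of supervised learning: past and future environments come from the same unknown distribution. Our first question is:

(Q1) *How many samples, and how many environments, are needed to act near-optimally for the expert's reward in a new environment?*

Two demands compete. Many environments are needed, since rare ones may carry large losses. Many samples are needed within an environment, since a demonstration is informative only once we know which alternatives the expert declined. Meeting both demands separately multiplies their costs. This raises a second question:

(Q2) *Can an active sampling strategy avoid this product, and can a uniform one?*

**Contributions** We first formalize the problem (Section 3). We then present TRIAGE, which examines most environments coarsely and only $\widetilde{\mathcal O}(d)$ of them accurately. With optimal experts and a generative model, its total cost is that of $\widetilde{\mathcal O}(d)$ RL problems (Section 4). Finally, we prove matching lower bounds and a polynomially larger one for uniform sampling (Section 5). Table 1 summarizes the rates. Proofs are in Appendix B, and related works are discussed in Appendix C.

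| Problem | Samples |
|---|---|
| RL (Azar et al., 2013; Li et al., 2024) | $\widetilde\Theta(SAH^3/\epsilon^2)$ |
| Transfer, worst reward space of dimension $d$ | $\widetilde\Theta(dSAH^3/\epsilon^2)$ |
| Transfer, state-only rewards | $\widetilde\Theta(S^2AH^3/\epsilon^2)$ |
| Transfer, unrestricted rewards | $\widetilde\Theta(S^2A^2H^3/\epsilon^2)$ |
| Transfer by uniform sampling, worst space of dimension $d$ | $\widetilde\Omega(dSAH^4/\epsilon^3)$ |

*Table 1.* Rates with a generative model. The transfer rows concern optimal experts and expected loss, in the parameter range of Theorem 5.1.

## 2. Preliminaries

This section fixes the notation and the two subroutines we rely on.

**Environments** All environments share a state space $\mathcal S$, an action space $\mathcal A$ and a discount factor $\gamma$. We set $H=1/(1-\gamma)$. An environment $\mathcal M=(p,\mu_0)$ consists of a transition model and an initial-state distribution. The return of a policy $\pi$ under a reward $r$ is
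$$J^\pi_{\mathcal M}(r)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big],$$
and $J^*_{\mathcal M}(r)=\sup_\pi J^\pi_{\mathcal M}(r)$. A policy is *$\sigma$-optimal* for $r$ if its return is at least $J^*_{\mathcal M}(r)-\sigma$. We drop $\mathcal M$ when it is clear. In the *tabular* case, $|\mathcal S|=S$ and $|\mathcal A|=A$ are finite.

**Rewards and Functionals** Let $\mathcal F$ be a known $d$-dimensional linear space of bounded rewards, and let $\mathcal B=\{r\in\mathcal F:\|r\|_\infty\le1\}$. Unrestricted tabular rewards correspond to $d=SA$. Each $J^\pi$ is a linear functional on $\mathcal F$. For a linear functional $g$ and a distribution $\nu$ on $\mathcal B$, we write
$$\|g\|_*=\max_{r\in\mathcal B}|g(r)|,\qquad \|g\|_\nu=\big(\mathbb E_{r\sim\nu}[g(r)^2]\big)^{1/2}\le\|g\|_*.$$

**Subroutines** Each of the following routines uses fresh samples and fails with probability at most $\delta$.

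- $\mathrm{Plan}(\mathcal M,r,\sigma)$ returns a $\sigma$-optimal policy for a given $r\in\mathcal B$. It can be any RL algorithm that uses at most $C_{\mathrm{RL}}/\sigma^2$ samples for the environments and accuracies at hand. Logarithmic factors are included in $C_{\mathrm{RL}}$.
- $\mathrm{Diff}(\pi,\pi',\sigma)$ returns a linear functional $\widehat g$ with $\|\widehat g-(J^\pi-J^{\pi'})\|_*\le\sigma$.

In the tabular case with a generative model, $\mathcal O\big(SAH^3\sigma^{-2}\log\frac{SAH}{\sigma\delta}\big)$ samples suffice for Plan, for every $\sigma\in(0,H]$ (Li et al., 2024, Theorem 1). Diff needs only trajectories.

**Lemma 2.1** (Comparing Two Policies). *For $\sigma\in(0,H]$, Diff can be implemented from trajectories of $\pi$ and $\pi'$ with $\mathcal O\big(H^3\sigma^{-2}(d+\log\frac1\delta)\log\frac{4H}\sigma\big)$ transitions in total.*

## 3. Transferring across Random Environments

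In this section, we explain why we depart from the single-source formulation, and then state our own.

### 3.1. Inclusion of Feasible Sets

An IRL problem is a pair $\mathfrak P=(\mathcal M,\pi^E)$. Its *feasible set* $\mathcal R_{\mathfrak P}\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ contains the rewards for which $\pi^E$ is optimal in every state. Assumption 4.1 of Ramponi et al. (2021) requires the feasible set of the target to contain that of the source.

**Proposition 3.1** (Inclusion Implies Cloning). *Let $\mathfrak P=(\mathcal M,\pi^E)$ and $\mathfrak P'=(\mathcal M',(\pi')^E)$ be tabular IRL problems with $\pi^E$ deterministic. If $\mathcal R_{\mathfrak P}\subseteq\mathcal R_{\mathfrak P'}$, then $(\pi')^E=\pi^E$.*

Under that assumption, BC already transfers perfectly. We want a setting in which the expert's policy can change with the dynamics.

### 3.2. Problem Formulation

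An *instance* is a reward $r^E\in\mathcal B$ together with a distribution $\mathcal D$ over IRL problems. Both are unknown. The loss of a policy and the average suboptimality of the experts are
$$\Delta_{\mathcal M}(\pi)=J^*_{\mathcal M}(r^E)-J^\pi_{\mathcal M}(r^E),\qquad \rho=\mathbb E_{(\mathcal M,\pi^E)\sim\mathcal D}\big[\Delta_{\mathcal M}(\pi^E)\big].$$

A learner proceeds in two phases.

(i) It draws independent *source* problems from $\mathcal D$ and samples from them adaptively. With a generative model, one sample is a query $(s,a)$ to a source problem. The answer is a next state $s'\sim p(\cdot|s,a)$ and an action of the expert in $s$. Initial states can also be sampled. Rewards are never observed.

(ii) It receives an independent *target* environment $\mathcal M'$ from $\mathcal D$, without its expert, and outputs a policy $\widehat\pi$.

Our algorithm accesses the target through samples. Our lower bounds hold even when the target is revealed exactly.

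**Definition 3.1.** *A learner is $(\epsilon,m,n)$-correct for $\mathcal F$ if, on every instance with $\rho=0$, it satisfies $\mathbb E[\Delta_{\mathcal M'}(\widehat\pi)]\le\epsilon$ and uses in expectation at most $m$ source environments and $n$ source samples.*

The expectation is over the source data, the target and the learner's randomness. The loss is measured under the true reward, which need not be identifiable.

## 4. Active Learning for Transfer

We now present TRIAGE. It maintains a log-concave distribution $\nu$ over $\mathcal B$. The mean of $\nu$ is the reward being optimized, and $\|\cdot\|_\nu$ measures how much two policies differ under plausible rewards.

Given $\epsilon\in(0,H]$, let $\sigma_l=2^{1-l}H$, and let $K$ be the first index with $\sigma_K\le\epsilon/7$. The other parameters are
$$c=1400,\quad \lambda=(100c)^{-2},\quad \Gamma=d\log\frac{4H}{\sigma_K},\quad T=\Big\lceil\frac{H(\Gamma/\lambda+1)}{\sigma_K}\Big\rceil,\quad \delta=\frac{\sigma_K}{16T^2KH}.$$
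We have not tried to optimize the constants.

### 4.1. Planning with an Uncertain Reward

Algorithm 1 optimizes the mean reward at increasing accuracy. It rejects a refinement whose effect under plausible rewards is much larger than the accuracy being sought. It never consults the expert.

> **Algorithm 1** Ladder
>
> **Input:** environment $\mathcal M$, distribution $\nu$ on $\mathcal B$ with mean $\overline r$
> 1. Let $\overline\pi_0$ be any fixed policy.
> 2. **For** each level $l=1,\dots,K$:
>    - $\pi_l\leftarrow\mathrm{Plan}(\mathcal M,\overline r,\sigma_l)$.
>    - **If** $\|\mathrm{Diff}(\pi_l,\overline\pi_{l-1},\sigma_l)\|_\nu\le4c\sigma_l$, set $\overline\pi_l\leftarrow\pi_l$. **Otherwise** set $\overline\pi_l\leftarrow\overline\pi_{l-1}$.
> 3. **Return** $\overline\pi_K$.

In a source environment we can also compute $\widehat g_l=\mathrm{Diff}(\pi^E,\pi_l,\sigma_l)$. We say that level $l$ raises an *alarm* if $\|\widehat g_l\|_\nu>c\sigma_l$. If some level raises an alarm, let $k$ be the first such level and set $\chi=1$. Otherwise, set $k=K$ and $\chi=0$.

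**Lemma 4.1** (The First Alarm Controls the Output). *Let $\widehat G=\mathrm{Diff}(\pi^E,\overline\pi_K,\sigma_K)$. If no subroutine fails, then*
$$\widehat G(\overline r)\le3\sigma_k\qquad\text{and}\qquad\|\widehat G\|_\nu\le12c\sigma_k.$$

Thus, whenever the final policy is far from the expert in $\|\cdot\|_\nu$, an alarm is raised at a coarse level, where it is cheap to detect.

### 4.2. Sampling Strategy

TRIAGE inspects each source environment down to a random depth. It completes the run only if it meets an alarm or happens to reach the last level.

> **Algorithm 2** TRIAGE
>
> **Input:** accuracy $\epsilon$, RL algorithm Plan
> 1. Let $\nu_1$ be uniform on $\mathcal B$.
> 2. **For** $t=1,\dots,T$:
>    - Draw $(\mathcal M_t,\pi_t^E)\sim\mathcal D$ and a depth $\ell_t\in\{1,\dots,K\}$ with $\Pr(\ell_t\ge l)=\sigma_l/H$.
>    - Run levels $1,\dots,\ell_t$ of $\mathrm{Ladder}(\mathcal M_t,\nu_t)$, checking for alarms.
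>    - **If** an alarm was raised or $\ell_t=K$, finish the run, compute $\widehat G$ and apply update (1). **Otherwise** set $\nu_{t+1}\leftarrow\nu_t$.
> 3. **Return** $\widehat\nu=\nu_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.
>
> **In the target:** play $\widehat\pi=\mathrm{Ladder}(\mathcal M',\widehat\nu)$.

The update is
$$\nu_{t+1}(\mathrm dr)\propto\exp\Big(\frac{\lambda}{\sigma_k}\Big[\widehat G(r)+\chi\min\{\widehat g_k(r),0\}\Big]\Big)\nu_t(\mathrm dr).\tag{1}$$

The first term favors rewards under which the expert beats the learner. The second penalizes rewards under which the expert looks suboptimal, and it limits the number of alarms. The step size $\lambda/\sigma_k$ has two roles. By Lemma 4.1, it keeps the first term stable. It also cancels, up to a fixed factor, the probability $\sigma_k/H$ that the update takes place.

**Sample Complexity** The next result does not require finite spaces or a generative model. It needs only Plan and trajectories of the policies involved.

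**Theorem 4.1** (Reduction from Transfer to RL). *Let $\epsilon\in(0,H]$, $\iota=\log(2dH/\epsilon)$ and $C=C_{\mathrm{RL}}+dH^3\iota^2$. On every instance, TRIAGE satisfies*
$$\mathbb E[\Delta_{\mathcal M'}(\widehat\pi)]\le2\rho+\epsilon.$$
*It uses $T=\mathcal O(dH\iota/\epsilon)$ source environments and $\mathcal O(C/\epsilon^2)$ target samples. Its expected number of source samples is*
$$\mathcal O\Big(d\iota\Big(1+\frac\rho\epsilon\Big)\frac{C}{\epsilon^2}\Big).$$

In the tabular case $d\le SA$, so the cost of Plan dominates up to logarithmic factors.

**Corollary 4.1** (Sample Complexity of TRIAGE). *In the tabular case with a generative model, for every $\mathcal F$ of dimension $d$ and every $\epsilon\in(0,H]$, TRIAGE is $(\epsilon,m,n)$-correct with*
$$m=\widetilde{\mathcal O}\Big(\frac{dH}\epsilon\Big),\qquad n=\widetilde{\mathcal O}\Big(\frac{dSAH^3}{\epsilon^2}\Big).$$

The algorithm does not need to know $\rho$. Moreover, losses are non-negative. Hence, if the target law has density at most $\kappa$ with respect to the source law, the expected loss is at most $\kappa(2\rho+\epsilon)$.

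## 5. Lower Bounds with a Generative Model

In this section, we show that Corollary 4.1 cannot be improved beyond logarithmic factors, and that uniform sampling cannot attain it. The hard instances have a fixed initial state and deterministic experts that are optimal in every state.

### 5.1. Arbitrary Sampling Strategies

**Theorem 5.1** (Lower Bound for Transfer). *Let $S\ge16$, $A\ge3$, $2\le d\le SA$, $H\ge40\log_2S$ and $0<\epsilon\le H/1100$. There is a reward space $\mathcal F$ of dimension $d$ for which every $(\epsilon,m,n)$-correct learner satisfies*
$$m=\Omega\Big(\frac{dH}\epsilon\Big)\qquad\text{and}\qquad n=\Omega\Big(\frac{dSAH^3}{\epsilon^2}\Big).$$
*For $d=SA$, this is the space of all rewards. For $d=S$, one can take the space of state-only rewards.*

Together with Corollary 4.1, this answers (Q1). It also answers the question of Ramponi et al. (2021) for the task of transfer: in this range, IRL is harder than RL by the dimension of the reward space, up to logarithmic factors.

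The construction hides $\Omega(d)$ binary preferences. The law of the expert's policy is the same for all values of these preferences, so demonstrations alone reveal nothing. To learn a preference, the learner must detect an attractive action that the expert declined. Each such detection is as hard as an RL problem.

### 5.2. Uniform Sampling Strategies

We call a learner *uniform* if it draws a fixed number $m$ of environments and queries every state-action pair $n_0\ge1$ times in each. It may process the data in any way.

**Theorem 5.2** (Lower Bound for Uniform Sampling). *Under the conditions of Theorem 5.1 and for the same spaces $\mathcal F$, every uniform $(\epsilon,m,n)$-correct learner satisfies*
$$n=\Omega\Big(\frac{dSAH^4}{\epsilon^3\log^4(dH/\epsilon)}\Big).$$

This answers (Q2). It covers every method that builds all source models from equally many samples and then runs an algorithm designed for known dynamics.

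## 6. Conclusions

For independently drawn tabular environments with optimal experts and a generative model, we have shown that transfer costs $d$ times as much as RL. This holds up to logarithmic factors, for the worst reward space of dimension $d$, in the range of Theorem 5.1. One algorithm attains this rate together with the optimal number of environments, while uniform sampling is polynomially worse.

The results have limitations. The guarantees hold in expectation. The transferred object is a distribution over rewards used through Ladder, and we make no claim about other planners applied to its mean. We count only samples, treating the first two moments of $\nu_t$ as exactly computable. Finally, our lower bounds concern optimal experts, which leaves a question open:

(Q3) *When $\rho\gg\epsilon$, how many samples are needed to reach loss $\rho+\epsilon$, that is, to match a suboptimal expert?*

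## A. Notation and Symbols

| Symbol | Meaning |
|---|---|
| $\mathcal F$, $\mathcal B$ | reward space and its unit ball |
| $\Delta_{\mathcal M}(\pi)$, $\rho$ | loss of a policy, average loss of the experts |
| $\sigma_l$ | accuracy at level $l$ |
| $\pi_l$, $\overline\pi_l$ | policy proposed and policy kept at level $l$ |
| $\widehat g_l$, $\widehat G$ | estimates of $J^{\pi^E}-J^{\pi_l}$ and $J^{\pi^E}-J^{\overline\pi_K}$ |
| $k$, $\chi$ | first alarm level ($K$ if there is none), alarm indicator |

*Table 2.* Symbols used in the proofs.

## B. Proofs and Derivations

### B.1. Proofs of Sections 2 and 3

*Proof of Lemma 2.1.* A trajectory of length $h=\lceil H\log(4H/\sigma)\rceil$ defines the functional $r\mapsto\sum_{t<h}\gamma^tr(s_t,a_t)$. Its norm $\|\cdot\|_*$ is at most $H$, and its expectation is within $H\gamma^h\le\sigma/4$ of $J^\pi$.

The ball $\mathcal B$ has a $\frac12$-net in $\|\cdot\|_\infty$ with at most $5^d$ points. For every linear $g$, the norm $\|g\|_*$ is at most twice the maximum of $|g|$ over this net.

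For each of the two policies, average $\lceil128H^2\sigma^{-2}\log(4\cdot5^d/\delta)\rceil$ trajectories. By Hoeffding's inequality, with probability at least $1-\delta$, both averages are within $\sigma/8$ of their expectations on the whole net. Each return is then estimated within $\sigma/2$ in $\|\cdot\|_*$, and we output the difference. With a generative model, one step of the expert takes two queries. □

*Proof of Proposition 3.1.* Let $r(s,a)=-\mathbb 1\{a\ne\pi^E(s)\}$. In any environment, $\pi^E$ has value $0$ in every state, which is the largest possible value. A policy that deviates in $s$ with positive probability has negative value in $s$. So $\pi^E$ is the only optimal policy for $r$, both in $\mathcal M$ and in $\mathcal M'$. Hence $r\in\mathcal R_{\mathfrak P}\subseteq\mathcal R_{\mathfrak P'}$, and $(\pi')^E=\pi^E$. □

### B.2. Proofs of Section 4

*Proof of Lemma 4.1.* Let $G_l=J^{\pi^E}-J^{\overline\pi_l}$. We show by induction that, for $0\le l<k$, the policy $\overline\pi_l$ is $\sigma_l$-optimal for $\overline r$ and $\|G_l\|_\nu\le(c+1)\sigma_l$.

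The case $l=0$ holds because $\sigma_0=2H$. For $1\le l<k$ there is no alarm, so $\|J^{\pi^E}-J^{\pi_l}\|_\nu\le(c+1)\sigma_l$. Therefore
$$\|\mathrm{Diff}(\pi_l,\overline\pi_{l-1},\sigma_l)\|_\nu\le(c+1)\sigma_l+(c+1)\sigma_{l-1}+\sigma_l=(3c+4)\sigma_l\le4c\sigma_l.$$
Thus $\overline\pi_l=\pi_l$, which completes the induction.

At every level $l\ge k$, the acceptance test ensures $\|G_l-G_{l-1}\|_\nu\le(4c+1)\sigma_l$. Since $\sum_{l\ge k}\sigma_l\le2\sigma_k$,
$$\|\widehat G\|_\nu\le2(c+1)\sigma_k+2(4c+1)\sigma_k+\sigma_K\le12c\sigma_k.$$

Finally, $\overline\pi_K$ is either $\overline\pi_{k-1}$ or some $\pi_l$ with $l\ge k$. In both cases it is $2\sigma_k$-optimal for $\overline r$. Hence $\widehat G(\overline r)\le2\sigma_k+\sigma_K\le3\sigma_k$. □

The exponent in (1) is concave in $r$. So every $\nu_t$ has a positive log-concave density on $\mathcal B$, whether or not the subroutines succeed.

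**Lemma B.1** (Normalizing Constant). *Let $\varphi$ be the exponent in (1), and let $Z=\mathbb E_{r\sim\nu_t}[e^{\varphi(r)}]$. If no subroutine fails in round $t$, then $\log Z\le\lambda(4-10\chi)$.*

*Proof.* Write $\varphi=X-\chi U$, where $X=\lambda\widehat G/\sigma_k$ and $U=\lambda\max\{-\widehat g_k,0\}/\sigma_k$. By the Cauchy–Schwarz inequality,
$$Z^2\le\mathbb E[e^{2X}]\,\mathbb E[e^{-2\chi U}].$$

Lemma 4.1 gives $\mathbb E[2X]\le6\lambda$ and $\|2X\|_{\nu_t}\le24c\lambda\le1/4$. By Lemma B.3(ii),
$$\log\mathbb E[e^{2X}]\le6\lambda+13(24c\lambda)^2\le8\lambda.$$

Now suppose $\chi=1$. Since $\pi_k$ is $\sigma_k$-optimal for $\overline r$, the mean of $\widehat g_k$ is $\widehat g_k(\overline r)\le2\sigma_k$. The alarm gives $\|\widehat g_k\|_{\nu_t}>c\sigma_k\ge20\sigma_k$. By Lemma B.3(i), $U\ge\lambda c/10$ with probability at least $1/7$. Using $1-e^{-x}\ge x/2$ on $[0,1]$,
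$$\mathbb E[e^{-2U}]\le1-\tfrac17\big(1-e^{-\lambda c/5}\big)\le1-\frac{\lambda c}{70}\le e^{-20\lambda}.$$
The claim follows by combining the two bounds. □

*Proof of Theorem 4.1.* For the analysis, imagine that each round generates the entire run of Ladder, all the $\widehat g_l$ and $\widehat G$, independently of the depth $\ell_t$. The algorithm executes, and pays for, only the part it needs.

Let $k_t$ and $\chi_t$ refer to this entire run. Let $\Delta_t$ be the loss of its output, and let $\rho_t=\Delta_{\mathcal M_t}(\pi_t^E)$. Round $t$ performs an update exactly when $u_t:=\mathbb 1\{\ell_t\ge k_t\}$ equals $1$. Define
$$R=\sum_{t=1}^Tu_t\frac{\Delta_t-2\rho_t}{\sigma_{k_t}},\qquad N_1=\sum_{t=1}^Tu_t\chi_t,\qquad N_0=\sum_{t=1}^Tu_t(1-\chi_t).$$
Let the *good event* $\mathcal E$ be that none of the $T(3K+1)$ subroutine calls fails. Then $\Pr(\mathcal E^c)\le4TK\delta$.

**Potential argument.** Consider the set
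$$\mathcal B'=r^E+\frac{\sigma_K}{4H}(\mathcal B-r^E)\subseteq\mathcal B,$$
which has $\nu_1(\mathcal B')=e^{-\Gamma}$. Each $r\in\mathcal B'$ satisfies $\|r-r^E\|_\infty\le\sigma_K/(2H)$. So replacing $r^E$ by $r$ changes any difference of two returns by at most $\sigma_K$. Under $\mathcal E$, in round $t$ and for all $r\in\mathcal B'$, it follows that
$$\widehat G(r)\ge\Delta_t-\rho_t-2\sigma_K,\qquad\widehat g_{k_t}(r)\ge-\rho_t-2\sigma_{k_t}.$$
Since $\rho_t\ge0$, the exponent $\varphi_t$ of the update satisfies
$$\inf_{\mathcal B'}\varphi_t\ge\lambda\Big(\frac{\Delta_t-2\rho_t}{\sigma_{k_t}}-2-2\chi_t\Big).\tag{P.1}$$

Unrolling the updates in the inequality $\nu_{T+1}(\mathcal B')\le1$ gives
$$\sum_tu_t\inf_{\mathcal B'}\varphi_t\le\Gamma+\sum_tu_t\log Z_t.$$
We insert (P.1) and Lemma B.1 and divide by $\lambda$. Under $\mathcal E$, this yields
$$R+2N_1\le\Gamma/\lambda+6N_0.\tag{P.2}$$

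**Taking expectations.** Given the past and the entire run of round $t$, we have $u_t=1$ with probability $\sigma_{k_t}/H$. Also, $\chi_t=0$ implies $k_t=K$. Therefore
$$\mathbb E[R]=\frac1H\sum_{t=1}^T\big(\mathbb E[\Delta_t]-2\rho\big),\qquad\mathbb E[N_0]\le\frac{T\sigma_K}H.$$

We always have $R+2N_1\le4TH/\sigma_K$. By the choice of $\delta$, the event $\mathcal E^c$ contributes at most $1$ to $\mathbb E[R+2N_1]$. From (P.2) and the choice of $T$,
$$\frac1H\sum_{t=1}^T\big(\mathbb E[\Delta_t]-2\rho\big)+2\,\mathbb E[N_1]\le\frac\Gamma\lambda+1+\frac{6T\sigma_K}H\le\frac{7T\sigma_K}H.\tag{P.3}$$

**Transfer loss.** Ladder does not use the expert, and $\mathcal M_t$ is independent of $\nu_t$. So the loss of $\mathrm{Ladder}(\mathcal M',\nu_t)$ has the same law as $\Delta_t$. By (P.3),
$$\mathbb E[\Delta_{\mathcal M'}(\widehat\pi)]=\frac1T\sum_{t=1}^T\mathbb E[\Delta_t]\le2\rho+7\sigma_K\le2\rho+\epsilon.$$

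**Samples.** We have $\sigma_K>\epsilon/14$, $T\sigma_K/H=\mathcal O(d\iota)$ and $\log(1/\delta)=\mathcal O(\iota)$. By Lemma 2.1, level $l$ costs $\mathcal O(C/\sigma_l^2)$ samples, where we charge $\widehat G$ to level $K$. An entire run therefore costs $\mathcal O(C/\epsilon^2)$, which bounds the number of target samples.

The expected cost of running each round down to its depth $\ell_t$ is
$$T\sum_{l=1}^K\frac{\sigma_l}H\cdot\mathcal O\Big(\frac C{\sigma_l^2}\Big)=\mathcal O\Big(\frac{TC}{H\sigma_K}\Big)=\mathcal O\Big(\frac{d\iota C}{\epsilon^2}\Big).$$
In addition, at most $N_1$ runs are continued after an alarm. Since $\Delta_t\ge0$, (P.3) gives
$$\mathbb E[N_1]\le\frac{T(4\sigma_K+\rho)}H=\mathcal O\big(d\iota(1+\rho/\epsilon)\big).$$
Adding the two contributions proves the theorem. □

Corollary 4.1 follows by taking $\rho=0$ and $C_{\mathrm{RL}}=\widetilde{\mathcal O}(SAH^3)$.

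### B.3. Proofs of Section 5

#### B.3.1. The Hard Environments

Set $\beta=22\epsilon/H\le1/50$ and $\Lambda=1/(1-\gamma^2)\ge H/2$.

**States.** Choose $D$ with $S/4<2^D\le S/2$. The *live* states are the strings in $\{0,1\}^D$, and one of them is the initial state. There are two absorbing states, $o$ and $\bot$. The remaining states are *terminal*, and they contain at least $S/8$ disjoint couples.

A *type* $j$ consists of a couple $(z_j^+,z_j^-)$ and an action $b_j$. We fix $q=\min\{d-1,\lceil SA/8\rceil\}\ge d/8$ distinct types.

**Rewards.** For $\theta\in[-1,1]^q$, the reward $r^\theta$ equals $1$ in live states, $-1$ in $\bot$, $\pm\theta_j/2$ at the pair $(z_j^\pm,b_j)$, and $0$ elsewhere. These rewards span at most $q+1\le d$ dimensions. Let $\mathcal F$ be any $d$-dimensional space that contains them.

For state-only rewards, we instead take $q=\lceil S/8\rceil$ types with distinct couples, and assign $\pm\theta_j/2$ to all actions in $z_j^\pm$. Nothing else changes below.

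**Dynamics.** An environment of type $j$ behaves as follows.

- In a terminal state, action $b_j$ loops and every other action leads to $\bot$.
- In a live state $x=x_1\dots x_D$, a *navigation* action $a\in\{0,1\}$ leads to $x_2\dots x_Da$ with probability $\gamma$, and to $o$ otherwise.
- The remaining pairs $(x,a)$ with $x$ live are *gates*. They are split once and for all into two sets $\mathcal G^+$ and $\mathcal G^-$, each of size $N=2^{D-1}(A-2)\ge SA/24$. A gate in $\mathcal G^\pm$ with parameter $\alpha$ stays in $x$ with probability $\gamma+\alpha(1-\gamma^2)$, moves to $z_j^\pm$ with probability $2\beta(1-\gamma)$, and moves to $o$ otherwise.

A gate is *open* if $\alpha=2\beta$ and *closed* if $\alpha\le-2\beta$. Unless stated otherwise, gates are closed with $\alpha=-2\beta$. An environment is *single* if exactly one gate is open. It is *double* if exactly one gate of each sign is open.

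For a gate $i$, let $\pi^{j,i}$ be the policy that follows fixed shortest paths to the state of $i$ and then repeats $i$. It plays $b_j$ in terminal states and action $0$ in absorbing states.

For $\theta\in\{\pm1\}^q$, let $\theta^j$ be $\theta$ with coordinate $j$ flipped. We write $\Delta^\theta$ for the loss under $r^\theta$.

**Lemma B.2** (Optimal Behavior). *Let $\theta\in\{\pm1\}^q$, and consider an environment of type $j$.*

*(i) The policy $\pi^{j,i}$ is optimal for $r^\theta$ in every state if the environment is single with open gate $i$, or double with $i$ the open gate in $\mathcal G^{\theta_j}$.*

*(ii) If the environment is double, every policy satisfies $\Delta^\theta(\pi)+\Delta^{\theta^j}(\pi)\ge\frac34\beta H$.*

*Proof.* We compute the optimal values for any $\theta\in[-1,1]^q$. In a terminal state, repeating $b_j$ yields at least $-H/2$. Any other action yields at most $\frac12-\gamma H<-H/2$. So $b_j$ is optimal, and $z_j^\pm$ has value $\pm\theta_jH/2$.

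From a live state, a deterministic stationary policy either navigates for as long as it stays live, or navigates for $h$ steps and then repeats a gate. In the first case its value is $\Lambda$. In the second case, for a gate in $\mathcal G^\pm$ and optimal play in terminal states, the Bellman equation gives the value
$$\Lambda+\frac{\gamma^{2h+1}\Lambda}{1-\gamma\alpha}\,(\alpha\pm\beta\theta_j).\tag{P.4}$$

For a closed gate this is less than $\Lambda$. For an open gate it exceeds $\Lambda$, and a shortest path is best. Every live state can be reached within $D$ steps, and $\gamma^{2D+1}\ge1-(2D+1)/H\ge0.95$. So, for an open gate reached by a shortest path, the fraction in (P.4) lies in $[0.95\Lambda,1.05\Lambda]$.

If $\theta_j=\pm1$, the last factor in (P.4) is $3\beta$ for an open gate in $\mathcal G^{\theta_j}$ and $\beta$ for one in $\mathcal G^{-\theta_j}$. Since $3\cdot0.95>1.05$, claim (i) follows.

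For (ii), let $\theta^\circ=(\theta+\theta^j)/2$, whose coordinate $j$ is zero. By linearity, $J^\pi(r^\theta)+J^\pi(r^{\theta^j})\le2J^*(r^{\theta^\circ})$. Hence the two losses sum to at least
$$J^*(r^\theta)+J^*(r^{\theta^j})-2J^*(r^{\theta^\circ})\ge2(3\cdot0.95-2\cdot1.05)\beta\Lambda\ge\tfrac34\beta H.\qquad\square$$

We will repeatedly use the following two-point bound. If $f,f'\ge0$ and $f+f'\ge a$ pointwise, then
$$\mathbb E_P[f]+\mathbb E_{P'}[f']\ge a\big(1-\mathrm{TV}(P,P')\big).\tag{P.5}$$
It follows by integrating $f+f'$ against $\min\{P,P'\}$.

#### B.3.2. Proof of Theorem 5.1

**Number of samples.** For $\theta\in\{\pm1\}^q$, let $r^E=r^\theta$ and define $\mathcal D_\theta$ as follows.

1. Draw uniformly a type $j$, a sign $\xi$, a gate $i\in\mathcal G^\xi$ and a *hidden* gate $i'\in\mathcal G^{-\xi}$.
2. Open $i$. Open $i'$ if and only if $\xi=\theta_j$.
3. Let the expert be $\pi^{j,i}$.

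The expert is optimal by Lemma B.2(i). The law of $(j,\xi,i)$ does not depend on $\theta$. We reveal these triples for all source environments at no cost, which can only help the learner. The expert's actions then carry no further information.

Let $P_\theta$ be the law of the learner's source transcript. Let $n_j$ be its number of queries to environments of type $j$.

The next-state laws of a gate with $\alpha=2\beta$ and with $\alpha=-2\beta$ differ only at $x$ and $o$, by $4\beta(1-\gamma^2)\le8\beta/H$. Under either law, these two outcomes have probability at least $1/2$ and $1/(2H)$, respectively. Bounding the KL divergence by the $\chi^2$ divergence, one query contributes at most
$$(8\beta/H)^2(2+2H)\le256\beta^2/H=:\kappa_0.$$

Set $n_*=N/(32\kappa_0)$, and fix $\theta$ and $j$. Consider the *truncated* learner, which halts just before $n_j$ would exceed $n_*$. Let $\widetilde P_\theta$ be the law of its transcript. Let $\widetilde P$ be the same law when all hidden gates of type $j$ are left closed.

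Environments of other types do not depend on $\theta_j$. So $\widetilde P$ is the same whether we start from $\theta$ or from $\theta^j$.

Under $\widetilde P$, the transcript is independent of the locations of the hidden gates of type $j$. Each query therefore hits the hidden gate of its environment with probability at most $1/N$. We use convexity of the KL divergence to condition on these locations, and then apply the chain rule:
$$\mathrm{KL}(\widetilde P\,\|\,\widetilde P_\theta)\le\kappa_0\,\widetilde{\mathbb E}\big[\text{number of queries to hidden gates of type }j\big]\le\frac{\kappa_0n_*}N=\frac1{32}.$$
The same bound holds for $\theta^j$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\widetilde P_\theta,\widetilde P_{\theta^j})\le1/4$.

The truncated and original learners agree on $\{n_j\le n_*\}$. Hence
$$\mathrm{TV}(P_\theta,P_{\theta^j})\le\frac14+P_\theta(n_j>n_*)\le\frac14+\frac{\mathbb E_\theta[n_j]}{n_*}.\tag{P.6}$$

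Suppose that $n\le qn_*/4$. Since $\sum_j\mathbb E_\theta[n_j]\le n$, the average of (P.6) over $j$ is at most $1/2$.

The target is double of type $j$ with probability $1/(2q)$. Given this event, its two open gates are independent and uniform, under both $\theta$ and $\theta^j$. We average over $\theta$, pair each $\theta$ with $\theta^j$, and apply Lemma B.2(ii) and (P.5):
$$\frac1{2^q}\sum_\theta\mathbb E_\theta[\Delta^\theta_{\mathcal M'}(\widehat\pi)]\ge\frac1{2^q}\sum_\theta\sum_{j=1}^q\frac1{2q}\cdot\frac12\cdot\frac34\beta H\big(1-\mathrm{TV}(P_\theta,P_{\theta^j})\big)\ge\frac{3\beta H}{32}>\epsilon.$$
This contradicts correctness. Therefore
$$n>\frac{qN}{128\kappa_0}=\Omega\Big(\frac{dSAH^3}{\epsilon^2}\Big).$$

**Number of environments.** We keep the rewards and the dynamics of the terminal states, and change the dynamics of the live states.

- In the *blank* environment, all actions in live states lead to $o$, and terminal states behave as in type $1$.
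- In the *fork* of type $j$, actions $0$ and $1$ in the initial state lead to $z_j^+$ and $z_j^-$, respectively. All other actions in live states lead to $o$, and terminal states behave as in type $j$.

Draw a fork of uniform type with probability $w=8\epsilon/(\gamma H)\le1$, and the blank environment otherwise. Experts act optimally and break ties in a fixed way. Only the expert of the fork of type $j$ depends on $\theta_j$. In that fork, the argument of Lemma B.2(ii) gives $\Delta^\theta(\pi)+\Delta^{\theta^j}(\pi)\ge\gamma H$.

By Wald's identity, the learner draws the fork of type $j$ with probability at most $mw/q$. This bounds $\mathrm{TV}(P_\theta,P_{\theta^j})$. If $m\le q/(2w)$, then (P.5) shows that the loss averaged over $\theta$ is at least $w\gamma H/4=2\epsilon$. Hence $m>q/(2w)=\Omega(dH/\epsilon)$. □

#### B.3.3. Proof of Theorem 5.2

Let $h=\lceil\log_2(2m)\rceil$ and $a=(16h^2+2)\beta$. We claim that $n_0>H/(64a^2)$. Suppose not. Since $n_0\ge1$, we then have $a\le\sqrt H/8$. So every $\alpha\in I:=[-a,-2\beta]$ defines a valid closed gate.

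**Matching moments.** The affine map from $I$ onto $[-1,1]$ sends $2\beta$ to $1+1/(2h^2)\le\cosh(1/h)$. By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $h$ satisfies
$$|f(2\beta)|\le\cosh(1)\max_I|f|\le2\max_I|f|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega=\omega_+-\omega_-$ on $I$, of total variation at most $2$, such that $\int f\,\mathrm d\omega=f(2\beta)$ for all these polynomials. Define
$$Q_0=\frac{\omega_+}{\omega_+(I)},\qquad Q_1=\frac{\delta_{2\beta}+\omega_-}{\omega_+(I)},$$
where $\delta_{2\beta}$ is the point mass at $2\beta$. These are probability measures with the same first $h$ moments. A gate drawn from $Q_0$ is always closed. A gate drawn from $Q_1$ is open with probability at least $1/2$, and closed otherwise.

**Instances.** We use type $1$ only, and fix two gates $i^+\in\mathcal G^+$ and $i^-\in\mathcal G^-$. Draw a uniform sign $\xi$ and open $i^\xi$. Draw the parameter of $i^{-\xi}$ from $Q_1$ if $\xi=\theta_1$, and from $Q_0$ otherwise. The expert $\pi^{1,i^\xi}$ is optimal by Lemma B.2(i). We compare any $\theta$ with $\theta^1$.

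**Indistinguishability.** Given $\xi$, the data from one environment differ between the two instances only through the $n_0$ samples of $i^{-\xi}$. Write the next-state law of this gate as $p_\alpha=p_0(1+\alpha\psi)$. Then $\mathbb E_{p_0}[\psi]=0$ and
$$v:=\mathbb E_{p_0}[\psi^2]\le(1-\gamma^2)^2(2+2H)\le16/H.$$

The density of $n_0$ samples $y_1,\dots,y_{n_0}$ with respect to $p_0^{\otimes n_0}$ is $\sum_l\alpha^le_l$. Here $e_l$ is the elementary symmetric polynomial of degree $l$ in $\psi(y_1),\dots,\psi(y_{n_0})$. The $e_l$ are orthogonal in $L^2(p_0^{\otimes n_0})$, with squared norms $\binom{n_0}lv^l\le(n_0v)^l$.

When we subtract the mixtures over $Q_0$ and $Q_1$, the terms with $l\le h$ cancel. The squared $L^2$ norm of the difference is thus at most
$$4\sum_{l>h}(a^2n_0v)^l\le4\sum_{l>h}4^{-l}=\tfrac43\,4^{-h}.$$
So the total variation is at most $2^{-h}$ for one environment, and at most $m2^{-h}\le1/2$ for all of them.

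**Conclusion.** Both instances give the same probability, at least $1/4$, to the double target in which $i^+$ and $i^-$ are open. By Lemma B.2(ii) and (P.5), the average of the two expected losses is at least
$$\frac14\cdot\frac12\cdot\frac34\beta H\cdot\frac12=\frac{33}{32}\epsilon>\epsilon.$$
This contradiction proves the claim, so $n_0=\Omega\big(H^3/(\epsilon^2\log^4(2m))\big)$.

We have $n\ge mn_0SA$, and $m=\Omega(dH/\epsilon)$ by Theorem 5.1. The function $m/\log^4(2m)$ is increasing for large $m$, and is bounded above and below by positive constants for the remaining $m\ge1$. The theorem follows. □

### B.4. Technical Lemmas

A non-zero linear functional of a random vector with a log-concave density has a log-concave density. For a real variable $Y$ with such a density, write $\|Y\|=(\mathbb EY^2)^{1/2}$. We use three facts from Lovász & Vempala (2007, Section 5):

- (F1) $\Pr(Y\le\mathbb EY)\ge1/e$.
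- (F2) The density of $Y$ is at most $1/\sqrt{\operatorname{Var}Y}$.
- (F3) $\Pr(|Y|>t\|Y\|)\le2e^{1-t}$ for all $t\ge0$.

**Lemma B.3.** *Let $Y$ have a log-concave density or be identically zero.*

*(i) If $\mathbb EY\le\|Y\|/10$, then $\Pr(Y\le-\|Y\|/10)\ge1/7$.*

*(ii) If $\|Y\|\le1/4$, then $\log\mathbb E[e^Y]\le\mathbb EY+13\|Y\|^2$.*

*Proof.* The case $Y=0$ is trivial.

For (i), rescale so that $\|Y\|=1$. If $\mathbb EY\le-1/10$, use (F1). Otherwise $|\mathbb EY|\le1/10$, and the standard deviation of $Y$ is at least $0.99$. By (F1) and (F2),
$$\Pr(Y\le-1/10)\ge\frac1e-\frac{0.2}{0.99}>\frac17.$$

For (ii), let $W=|Y|/\|Y\|$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives
$$\mathbb E[e^Y]\le1+\mathbb EY+\tfrac12\|Y\|^2\,\mathbb E[W^2e^{W/4}].$$
By (F3),
$$\mathbb E[W^2e^{W/4}]\le2e\int_0^\infty\Big(2t+\frac{t^2}4\Big)e^{-3t/4}\,\mathrm dt=\frac{256e}{27}<26.$$
We conclude with $\log(1+x)\le x$. □

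## C. Related Works

**Feasible sets.** Ramponi et al. (2021) analyze uniform and active estimation of the feasible set with a generative model, and the advantage they prove for active sampling is problem-dependent. Metelli et al. (2023) obtain the minimax rate for estimating this set in finite-horizon problems. Zhao et al. (2024) treat offline and online data, with transfer results under additional conditions. These works measure error against compatible rewards, whereas we measure the loss of the transferred policy under the true reward. Lazzati & Metelli (2025) propose planning with a centroid of the feasible set of one environment.

**Regularized experts.** With entropy regularization, sufficiently different environments identify the reward (Cao et al., 2021; Rolland et al., 2022). Schlaginhaufen & Kamgarpour (2024) and Villin et al. (2026) give finite-sample transfer guarantees in this model. Their results can cover arbitrary targets, which ours do not. Their bounds depend on the regularization and on how informative the source dynamics are.

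**Known dynamics.** Learning one reward from several environments goes back at least to Ratliff et al. (2006). The closest works to ours are repeated IRL (Amin et al., 2017) and inverse linear optimization, both online (Gollapudi et al., 2021; Sakaue et al., 2025; Sakaue, 2026; Gupta et al., 2026) and with independent contexts (Fatemi et al., 2026). There the available alternatives are known exactly, and a dependence of order $d/\epsilon$ on the number of environments is already established. We do not claim that dependence as new. Our contribution is the optimal total number of samples when the alternatives must be discovered, attained without using more environments up to logarithmic factors.

**Techniques.** Reducing imitation to repeated RL calls is due to Abbeel & Ng (2004), and Syed & Schapire (2007) do so with multiplicative weights. Update (1) combines continuous exponential weights with a soft center-of-gravity cut, and the shrunken set $\mathcal B'$ follows Blum & Kalai (1999). The acceptance test in Ladder is in the spirit of Lepski (1990), and the random depth resembles the estimators of Rhee & Glynn (2015). The lower bounds use the self-loop construction of Azar et al. (2013), Assouad's method, and Chebyshev moment matching as in Wu & Yang (2019). Wang et al. (2022) prove related gaps between uniform and adaptive sampling in infinite-armed bandits.
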